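\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Proof}{\noindent\textbf{Proof.} }
\newcommand{\Qed}{\hfill$\Box$\medskip}
\newcommand{\Remark}[1]{\medskip\noindent\textbf{Remark #1.} }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

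\begin{center}
{\LARGE\bfseries On the rate of convergence of the class activation map of an
over-parametrized convolutional neural network\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{0.5cm}

\noindent\textbf{Abstract}\\
In the average-pooling model, the a posteriori probability of an image is the
mean of a function $f$ over $N$ overlapping patches of size
$\kappa\times\kappa$. We ask how well $f$ itself, which tells where the object
is, can be learned from $n$ image labels. For images cut out of a weakly
dependent Markov random field, the minimax rate is determined up to a constant
factor for every sample size, every image size and every size of the region to
be classified. The bulk, the edges and the corners of the image contribute
separate terms, with dimensions $\kappa^2$, $\kappa(\kappa-1)$ and
$(\kappa-1)^2$. In particular, $f$ can be recovered if and only if
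$n/N^2\to\infty$. The class activation map of an over-parametrized convolutional
neural network learned by gradient descent attains the optimal rate for $f$, but
it can diverge if the network is tuned for classification.

\section{Introduction}
\label{se1}

\subsection{Scope of this paper}
A convolutional neural network (CNN) with global average pooling computes a
score at every position of an image and returns the mean of these scores. The
array of scores is called the class activation map. It is widely used to locate
objects, although the network has seen only labels of whole images (see Zhou et
al.\ (2016) and Brendel and Bethge (2019)).

Kohler, Krzy\.zak and Walter (2024) proposed a statistical model in which there
is a true map. Their a posteriori probability is the average of a function $f$
over all patches, and $f$ stands for (a multiple of) the probability that a patch
contains the object. They showed that an over-parametrized CNN learned by
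gradient descent classifies whole images at a rate which is free of the image
size. We ask whether such a network also learns $f$, and how many images this
takes. The answer depends strongly on the image size. Since the patches overlap,
some parts of $f$ cancel in the average everywhere except along the edges of the
image, and others everywhere except at its corners.

\subsection{Image classification and localization}
\label{se1sub2}
Let $2\le\kappa\le\min\{d_1,d_2\}$ and put
\[
D=\{1,\dots,d_1\}\times\{1,\dots,d_2\},\qquad I=\{0,\dots,\kappa-1\}^2,
\qquad d=\kappa^2,
\]
\[
N_i=d_i-\kappa+1,\qquad \bN=(N_1,N_2),\qquad N=N_1N_2 .
\]
An image is the part $\bX_D$ of a stationary random field
$\bX=(X_v)_{v\in\Z^2}$ with grey values in $[0,1]$. Distances in $\Z^2$ refer to
the maximum norm $|\cdot|$. For $g:[0,1]^I\to\R$ and
$\ell=(\ell_1,\ell_2)\in\N^2$, the average of $g$ over a window of
$\ell_1\times\ell_2$ patches is
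\[
(A_\ell g)(\bx)=\frac1{\ell_1\ell_2}
\sum_{u\in\{1,\dots,\ell_1\}\times\{1,\dots,\ell_2\}}g(\bx_{u+I}).
\]
We abbreviate $A=A_{\bN}$. In the average-pooling model the label
$Y\in\{0,1\}$ satisfies
\[
\PROB\{Y=1\,|\,\bX=\bx\}=\eta(\bx)=(Af)(\bx).
\]
The data $\D_n$ consist of the images $(\bX_i)_D$ and the labels $Y_i$ of $n$
independent copies $(\bX_i,Y_i)$ of $(\bX,Y)$.

Some condition on the images is needed in order to identify $f$. If the image is
always one of the two checkerboard patterns and $N$ is even, then $\eta$ reveals
only the sum of the two relevant values of $f$. We use the following conditions.

\begin{definition}
\normalfont
\label{de1}
\textbf{a)} Let $B\ge1$ and $\rho\in\N$. The stationary field $\bX$ is called
\textbf{$(B,\rho)$--regular} if it has the following two properties.
\begin{itemize}
\item[(A1)] Given all other pixels, $X_{(0,0)}$ has a conditional density on
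$[0,1]$ with values in $[1/B,B]$, and this density depends only on the pixels
$X_v$ with $0<|v|\le\rho$.
\item[(A2)] For every $t\in\N$, the conditional density of $\bX_I$ given the
pixels at distance at least $t$ from $I$ differs from the unconditional density
of $\bX_I$ by at most $B\cdot t^{-5}$.
\end{itemize}
\textbf{b)} Let $p>0$, $q=\lceil p\rceil-1$ and $C\ge1$. The class $\F$ consists
of all $f:[0,1]^I\to\R$ with $0\le Af\le1$ whose partial derivatives of orders
$0,\dots,q$ are bounded by $C$ in absolute value, and whose partial derivatives
of order $q$ are H\"older continuous with exponent $p-q$ and constant $C$.
\end{definition}

Independent pixels with a common density between $1/B$ and $B$ form a regular
field. So do stationary Gibbs fields with a bounded potential of finite range
under Dobrushin's uniqueness condition. For these, the density of $\bX_I$ given
all other pixels is a bounded function of the neighboring pixels, and the
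influence of distant pixels on such functions decays exponentially (cf.\
K\"unsch (1982)).

We want to estimate $A_\ell f$. The choice $\ell=\bN$ is image classification,
the choice $\ell=(1,1)$ is localization at the level of single patches, and other
choices describe regions or test images of a different size. For a
$\{0,1\}$-valued classifier $\chi$ of such windows put
\[
\Exc_\ell(\chi)=\int|2A_\ell f-1|\cdot
1_{\{\chi\neq1_{\{A_\ell f\ge1/2\}}\}}\,d\PROB_{\bX}.
\]
If the window carries a label with a posteriori probability $A_\ell f$, this is
the misclassification risk of $\chi$ minus the Bayes risk. For every function
$\eta_n$ the definition gives the usual plug-in bound
\begin{equation}
\label{plug}
\Exc_\ell\big(1_{\{\eta_n\ge1/2\}}\big)\le
2\Big(\int|\eta_n-A_\ell f|^2\,d\PROB_{\bX}\Big)^{1/2}.
\end{equation}

\subsection{Convolutional neural networks}
Let $\sigma(y)=1/(1+\exp(-y))$. We use $K_n$ parallel networks with two
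convolutional layers each. The first layer has $2d+1$ channels and filters of
size $\kappa\times\kappa$, and the second has one channel and filters of size
$1\times1$. On a patch $\bz\in[0,1]^I$ such a network computes
\[
g_\theta(\bz)=\sigma\Big(w^{(2)}_0+\sum_{i=1}^{2d+1}w^{(2)}_i\cdot
\sigma\Big(w^{(1)}_{i}+\sum_{v\in I}w^{(1)}_{i,v}\,z_v\Big)\Big),
\]
where $\theta$ is the vector of its weights. For
$\bw=(w_1,\dots,w_{K_n},\theta_1,\dots,\theta_{K_n})$ let
\[
g_{\bw}=\sum_{k=1}^{K_n}w_k\cdot g_{\theta_k}.
\]
The output of the CNN is $Ag_{\bw}$, and its \emph{class activation map} on the
image $\bx$ is $u\mapsto g_{\bw}(\bx_{u+I})$. This is the topology of Kohler,
Krzy\.zak and Walter (2024) with depth two and one additional channel, which is
needed only for $p>1$.

\subsection{Main results}
For $s=(s_1,s_2)\in\{0,1\}^2$, written as $00$ (bulk), $10$ and $01$ (edges) and
$11$ (corners), put
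\[
\kappa_s=(\kappa-s_1)(\kappa-s_2),\qquad
\lambda_s(\ell)=\ell_1^{-1-s_1}\ell_2^{-1-s_2},\qquad
\lambda_s=\lambda_s(\bN),
\]
\begin{equation}
\label{rate}
\varepsilon_s=\min\Big\{1,(n\lambda_s)^{-\frac{2p}{2p+\kappa_s}}\Big\}
\qquad\mbox{and}\qquad
R_n(\ell)=\frac1n+\sum_s\lambda_s(\ell)\cdot\varepsilon_s .
\end{equation}
We show that, for every regular field, the minimax $L_2$ error for $A_\ell f$ is
of order $R_n(\ell)$ and the minimax value of $\Exc_\ell$ is of order
$\sqrt{R_n(\ell)}$. The constants do not depend on $n$, $d_1$, $d_2$ or $\ell$.
For square images and $n\ge N^2$, the minimax $L_2$ error for $f$ is thus of
order
\begin{equation}
\label{square}
\Big(\frac Nn\Big)^{\frac{2p}{2p+\kappa^2}}
+\Big(\frac{N^2}n\Big)^{\frac{2p}{2p+(\kappa-1)^2}} .
\end{equation}
The class activation map of a CNN learned by gradient descent attains the optimal
rate for $f$, and one filtered version of such a map is optimal for all $\ell$ at
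once. We also exhibit a range of image sizes in which $f$ can be recovered, but
the map of a rate-optimal image classifier diverges.

\subsection{Discussion of related results}
The closest work is Kohler, Krzy\.zak and Walter (2024). For $1/2\le p\le1$ and
an arbitrary distribution of the images, they bound the expectation of
$\Exc_{\bN}$ by a multiple of $n^{-1/(2\kappa^2+2)+\epsilon}$. Over-parametrized
CNN classifiers learned by stochastic gradient descent are studied in Kohler,
Krzy\.zak and S\"anger (2024), and Kohler (2025) obtains nearly optimal rates for
fully connected networks learned by gradient descent. Misiakiewicz and Mei (2022)
diagonalize convolutional kernels on the discrete hypercube, by grouping
monomials into translation classes as we do below, and quantify the gain due to
pooling; see also Favero, Cagnetta and Wyart (2021). These two papers use cyclic
images, for which the edge and corner parts of $f$ vanish under global pooling.
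All of the above results concern the pooled output.

Karjauv (2026) interprets classifiers with global average pooling as
multiple-instance learners and examines their maps empirically. Choe et al.\
(2020) point out that localization from image labels is ill-posed if the
background is more strongly associated with the label than parts of the object.
Our obstruction is a different one, since $f$ is identifiable in our setting.
Learning of instance-level functions from aggregated responses is treated, e.g.,
in Zhang et al.\ (2020) and Javanmard et al.\ (2024), where the instances do not
overlap. Owerko et al.\ (2023) bound the loss incurred when a CNN trained on small
windows of stationary input and output signals is applied to large ones. We are
not aware of earlier minimax rates for class activation maps.

Our splitting of $f$ into four parts is a finite, orthogonal version of the
martingale--coboundary decomposition, which is due to Gordin (1969) and was
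developed for random fields by, among others, El Machkouri and Giraudo (2016) and
Voln\'y (2017). Bounding the variance of a Gibbs field from below by single-site
conditional variances is a familiar device (cf.\ Guyon (1995)). We control the
empirical Gram matrix as in Cohen, Davenport and Leviatan (2013), and our lower
bound is a variant of Assouad's method (cf.\ Tsybakov (2009)). Networks whose
inner weights are chosen to emulate a local basis appear in Braun, Kohler and
Krzy\.zak (2019), and our gradient descent stays in the lazy regime of Chizat,
Oyallon and Bach (2019). The main new difficulty is that passing from a bound on
the $L_2$ error of the output to a bound for the map costs a factor $N^2$, which
is too much. Lemmas \ref{le5} and \ref{le6} avoid this loss. They show that the
approximation error made in the bulk is not amplified at the edges and corners,
even if the pixels are dependent.

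\subsection{Notation}
For functions on $[0,1]^I$, the symbols $\int g$, $\langle g,h\rangle$ and
$\|g\|$ refer to the Lebesgue measure and the space $H=L_2([0,1]^I)$. For
vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and matrices
carry the operator norm and the semidefinite order $\preceq$. We put
$\mu(g)=\EXP g(\bX_I)$, so that $\EXP(A_\ell g)(\bX)=\mu(g)$ for all $\ell$, and
we often omit the argument $\bX$ in expectations. Truncation to $[-a,a]$ is
denoted by $T_a$, and $\#b$ is the number of nonzero entries of an array $b$. The
powers of two are $1,2,4,\dots$. The letter $c$ stands for positive constants
which depend only on $\kappa,p,C,B,\rho$ and may change from line to line.

\subsection{Outline}
Section \ref{se2} defines the estimates, Section \ref{se3} states the results, and
Section \ref{se4} proves them.

\section{Definition of the estimates}
\label{se2}

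The network estimate has one tuning parameter, a power of two $m$, which
determines how finely grey values are resolved. Put
\[
\nu=n^{-(2q+5)},\qquad\delta=\nu^3,\qquad t_n=\nu^{-8},
\]
and choose any $K_n\ge\nu^{-18}$. The outer weights start at $w_k^{(0)}=0$.
Independently for each $k$, and independently of the data, we draw $j$ uniformly
from $\{1,\dots,m\}^I$ and $\gamma$ uniformly from $\{0,\dots,q\}^I$, and we let
$\theta_k^{(0)}$ be the weights of
\begin{align}
g_{\theta_k^{(0)}}(\bz)=\sigma\bigg(&\log\delta-\frac2\delta
+\frac4\delta\,\sigma\big(\delta\langle\gamma,\bz\rangle\big)\nonumber\\
&-\frac1\delta\sum_{v\in I}\Big[
\sigma\Big(\frac{z_v-j_v/m}{\delta^2}\Big)
+\sigma\Big(\frac{(j_v-1)/m-z_v}{\delta^2}\Big)\Big]\bigg).
\label{init}
\end{align}
All weights are then trained with a common stepsize:
\[
F_n(\bw)=\frac1n\sum_{i=1}^n|Y_i-(Ag_{\bw})(\bX_i)|^2
+K_n\delta^2\nu\sum_{k=1}^{K_n}w_k^2,
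\]
\[
\bw^{(t+1)}=\bw^{(t)}-\frac1{4K_n}\nabla_{\bw}F_n(\bw^{(t)})
\qquad(t=0,\dots,t_n-1).
\]
Our estimate of $f$ is
\[
\hat f_{n,m}=g_{\bw^{(t_n)}} .
\]
The relevant values of $m$ are the following. If $n\lambda_s\ge1$, let $m_s$ be
the largest power of two not exceeding $(n\lambda_s)^{1/(2p+\kappa_s)}$, and
otherwise let $m_s=0$. Whenever $m_s\ge1$ we have
\begin{equation}
\label{ms}
m_s^{-2p}\le4^p\varepsilon_s\qquad\mbox{and}\qquad
\frac{m_s^{\kappa_s}}{n\lambda_s}\le\varepsilon_s .
\end{equation}

The filtered estimate uses two families of orthogonal projections on $H$, which
do not depend on the distribution of $\bX$. Let $V_m$ be the space of functions on
$[0,1]$ which, on each of the $m$ intervals between consecutive multiples of
$1/m$, are polynomials of degree at most $q$ in $\exp(z)$. Let $V_0$ consist of
the constants. Choose an orthonormal basis $e_0=1,e_1,e_2,\dots$ of $L_2([0,1])$
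such that each of $V_0\subseteq V_1\subseteq V_2\subseteq V_4\subseteq\cdots$ is
spanned by an initial segment. Let $\V_m=V_m^{\otimes I}\subset H$, and let
$\Pi_m$ be the orthogonal projection onto $\V_m$.

For $\alpha:\Z^2\to\N_0$ with finite support put
$e_\alpha(\bx)=\prod_ve_{\alpha(v)}(x_v)$. The $e_\alpha$ with $\alpha$ supported
in $I$ form an orthonormal basis of $H$. We collect those with $\alpha\neq0$ into
classes of translates. Each class has the form
\[
\big\{e_{\alpha(\cdot-u)}:u\in\{0,\dots,a_1-1\}\times\{0,\dots,a_2-1\}\big\}
\]
with $1\le a_1,a_2\le\kappa$, so its span can be identified with
$\R^{a_1}\otimes\R^{a_2}$. On $\R^a$, let $Q_0$ be the orthogonal projection onto
the constant vectors and let $Q_1=\Id-Q_0$. Define $P_s$ on $H$ by $P_s1=0$ and by
$P_s=Q_{s_1}\otimes Q_{s_2}$ on the span of each class. Then
\[
g={\textstyle\int}g+P_{00}g+P_{10}g+P_{01}g+P_{11}g
\]
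is an orthogonal decomposition. Every class is either contained in $\V_m$ or
orthogonal to it, hence $P_s$ commutes with $\Pi_m$.

Now suppose that $2n$ observations are given. Compute $\hat f_{n,m}$ with
$m=\max\{1,m_{00}\}$ from the first $n$ of them. Let $k_s=\min\{m_s,m_{00}\}$, and
let $h_s$ be the function $\Pi_{k_s}P_s\hat f_{n,m}$, rescaled to norm $C$ if its
norm exceeds $C$. With $h=\sum_sh_s$ the \emph{filtered estimate} is
\[
\tilde f_n=h+\frac1n\sum_{i=n+1}^{2n}\big(Y_i-(Ah)(\bX_i)\big).
\]
Since $R_n(\ell)\le2R_{2n}(\ell)$, the doubling of the sample affects only
constants.

\section{Main results}
\label{se3}

In all four theorems $\bX$ is a $(B,\rho)$--regular field, the data follow the
average-pooling model of Subsection \ref{se1sub2}, and $c_1,\dots,c_5$ are
positive constants which depend only on $\kappa,p,C,B,\rho$. The first result
concerns the class activation map itself.

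\begin{theorem}
\label{th1}
Let $f\in\F$ and $m=\max\{1,\min_sm_s\}$. Then
\[
\EXP\int|T_C\hat f_{n,m}(\bx_I)-f(\bx_I)|^2\,\PROB_{\bX}(d\bx)
\le c_1\cdot(\varepsilon_{00}+\varepsilon_{10}+\varepsilon_{01}+\varepsilon_{11})
\le c_1\cdot R_n(1,1).
\]
\end{theorem}

\begin{theorem}
\label{th2}
Let $f\in\F$. For every $\ell\in\N^2$ the filtered estimate satisfies
\[
\EXP\int|A_\ell\tilde f_n-A_\ell f|^2\,d\PROB_{\bX}\le c_2\cdot R_n(\ell).
\]
\end{theorem}

By (\ref{plug}), the corresponding plug-in classifiers have expected excess risk
at most $c\sqrt{R_n(1,1)}$ and $c\sqrt{R_n(\ell)}$, respectively. None of these
bounds can be improved for any regular field, even if its distribution is known.

\begin{theorem}
\label{th3}
For every $\ell\in\N^2$,
\[
\inf_{\chi_n}\sup_{f\in\F}\EXP\,\Exc_\ell(\chi_n)\ge c_3\sqrt{R_n(\ell)}
\quad\mbox{and}\quad
\inf_{\eta_n}\sup_{f\in\F}\EXP\int|\eta_n-A_\ell f|^2\,d\PROB_{\bX}
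\ge c_4R_n(\ell),
\]
where the infima run over all classifiers and all estimates based on $\D_n$. This
remains true if $f$ is required to take values in $[1/4,3/4]$.
\end{theorem}

The last result shows that accuracy in classification is no guarantee for the
map.

\begin{theorem}
\label{th4}
Let the image size grow in such a way that $N/n^\vartheta\to1$, where
\[
\frac{2p+2\kappa-1}{4p+\kappa^2+2\kappa-1}<\vartheta<\frac12,
\]
and choose $m=m_{00}$. Then $R_n(1,1)\to0$, and for all large $n$ and all
$f\in\F$
\[
\EXP\int|T_1(A\hat f_{n,m})-\eta|^2\,d\PROB_{\bX}\le c_5\cdot R_n(\bN).
\]
However, for every $f\in\F$ with values in $[1/4,3/4]$,
\[
\EXP\int|\hat f_{n,m}(\bx_I)-f(\bx_I)|^2\,\PROB_{\bX}(d\bx)\to\infty
\qquad(n\to\infty).
\]
\end{theorem}

\Remark{1} The smallest of the $\lambda_s$ is $\lambda_{11}=N^{-2}$. Hence $f$ can
be estimated consistently, uniformly over $\F$, if and only if $n/N^2\to\infty$.
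The necessity can already be seen from
\[
f(\bz)=\tfrac12\pm\tfrac14\big(z_{(0,0)}-z_{(1,0)}-z_{(0,1)}+z_{(1,1)}\big).
\]
The two signs give opposite maps, but both satisfy $|\eta-1/2|\le1/(2N)$, because
only the corner terms survive the averaging. Theorem \ref{th1} shows that no worse
cancellation can occur.

\Remark{2} Let $n\ge N^2$. For square images, $\log(n\lambda_{10})$ is the mean of
$\log(n\lambda_{00})$ and $\log(n\lambda_{11})$, while $\kappa_{10}$ is smaller
than the mean of $\kappa_{00}$ and $\kappa_{11}$. Therefore
$\varepsilon_{10}=\varepsilon_{01}\le\max\{\varepsilon_{00},\varepsilon_{11}\}$,
which gives (\ref{square}). The corner term is the larger one precisely when
$N>n^{(2\kappa-1)/(2p+\kappa^2+2\kappa-1)}$. The edge terms matter for elongated
images. For $N_2=1$, for instance, $(\kappa-1)^2$ in (\ref{square}) has to be
replaced by $\kappa(\kappa-1)$.

\Remark{3} Blurred maps need fewer data. For $\ell=(l,l)$ with $l^2\le N$, the
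variance of $A_\ell f$ is at most of order $l^{-2}$. Relative to this scale the
error is
\[
l^2R_n(\ell)=\frac{l^2}n+\varepsilon_{00}
+\frac{\varepsilon_{10}+\varepsilon_{01}}l+\frac{\varepsilon_{11}}{l^2}.
\]
If $n/N\to\infty$ but $n\le N^2$, this tends to zero if and only if $l\to\infty$.

\Remark{4} For $\ell=\bN$ we have
$\lambda_s\varepsilon_s\le\max\{1/n,\lambda_{00}\varepsilon_{00}\}$. Thus the
minimax excess risk of image classification is of order
\[
N^{-\frac{\kappa^2}{4p+2\kappa^2}}\cdot n^{-\frac p{2p+\kappa^2}}+n^{-1/2}.
\]
Large images make classification easier and localization harder. For regular
fields this rate improves on the bound of Kohler, Krzy\.zak and Walter (2024),
which on the other hand needs no condition on the images.

\Remark{5} The tuning of our estimates uses $p$ and $C$. Moreover, the random
initialization (\ref{init}) differs from the uniform initialization in the paper
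just cited, and so does the size of the penalty. Theorem \ref{th3} applies to
their estimate, but we make no upper bound claim for its map.

\section{Proofs}
\label{se4}

\subsection{Auxiliary results}

By (A1) and the tower property, a pixel has a density in $[1/B,B]$ given any set
of other pixels. Hence any $k$ pixels have a joint density in $[B^{-k},B^k]$. In
particular,
\begin{equation}
\label{dens}
B^{-d}\|g\|^2\le\mu(g^2)\le B^d\|g\|^2\qquad(g\in H).
\end{equation}
Since $\int g=\mu(g)-\mu(g-\int g)$, it follows that
\begin{equation}
\label{norm}
\|g\|^2\le c\Big(\mu(g)^2+\sum_s\|P_sg\|^2\Big).
\end{equation}

For $l\in\N$ define sequences on $\Z$ by $b_{0,l}=1_{\{1,\dots,l\}}$ and
$b_{1,l}=1_{\{1\}}-1_{\{l+1\}}$, and put
$b_{s,\ell}(u)=b_{s_1,\ell_1}(u_1)\,b_{s_2,\ell_2}(u_2)$. These arrays live on the
bulk, on two opposite edges or on the corners of a window, and
\begin{equation}
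\label{count}
\#b_{s,\ell}\le4(\ell_1\ell_2)^2\lambda_s(\ell).
\end{equation}
Let $I_s=\{0,\dots,\kappa-1-s_1\}\times\{0,\dots,\kappa-1-s_2\}$. This set has
$\kappa_s$ elements.

\begin{lemma}
\label{le1}
There are linear maps $S_s:H\to H$ with $\|S_sg\|\le\kappa^2\|P_sg\|$ and
$S_s\V_m\subseteq\V_m$ such that for all $g\in H$ and $\ell\in\N^2$, almost
everywhere,
\begin{equation}
\label{tele}
(A_\ell P_sg)(\bx)=\frac1{\ell_1\ell_2}\sum_ub_{s,\ell}(u)\,(S_sg)(\bx_{u+I}).
\end{equation}
Furthermore, $\mu(P_sg)=0$ for $s\neq00$, and for $m\ge1$
\begin{equation}
\label{dim}
(m-1)^{\kappa_s}\le\dim P_s\V_m\le((q+1)m)^{\kappa_s}.
\end{equation}
\end{lemma}

\Proof
Let $g=\sum_uy_u\,e_{\alpha(\cdot-u)}$ belong to the span of one class, and extend
$y$ by zero to $\Z^2$. For every finitely supported array $b$,
\begin{equation}
\label{conv}
\sum_ub(u)\,g(\bx_{u+I})=\sum_u(y*b)(u)\,e_{\alpha(\cdot-u)}(\bx),
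\end{equation}
where $*$ is convolution. On $\R^a$ define $S_0=Q_0$ and
$(S_1y)_i=\sum_{k\le i}(Q_1y)_k$. The last entry of $S_1y$ vanishes, so
$(Q_1y)_i=(S_1y)_i-(S_1y)_{i-1}$ for all $i\in\Z$. Consequently
$(Q_iy)*b_{0,l}=(S_iy)*b_{i,l}$ for $i=0,1$. Also $S_i=S_iQ_i$ and
$\|S_i\|\le\kappa$. Put $S_s=S_{s_1}\otimes S_{s_2}$ on each class and $S_s1=0$.
Then (\ref{conv}) gives (\ref{tele}), first on each class and then on $H$ by
continuity. For $s\ne00$ the entries of $b_{s,\ell}$ sum to zero, so stationarity
gives $\mu(P_sg)=0$.

The map $S_s$ is injective on $P_sH$. As the last entry of $S_1y$ vanishes, $S_sg$
depends only on the pixels in $I_s$. Since $\dim V_m=(q+1)m$, this proves the
upper bound in (\ref{dim}). For the lower bound, note that each $e_\alpha\in\V_m$
whose index has support exactly $I_s$ generates its own class. This class has
$a_i=1+s_i$, and $P_s$ has rank one on it.
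\Qed

\begin{lemma}
\label{le2}
\textbf{a)} For $g,h\in H$ and $u,v\in\Z^2$,
\[
|\Cov(g(\bX_{u+I}),h(\bX_{v+I}))|\le c\,(1+|u-v|)^{-5}\,\|g\|\,\|h\|.
\]
\textbf{b)} Let $b,b':\Z^2\to\{-1,0,1\}$ have finite support. Let
$h_1,\dots,h_M,r\in H$ satisfy $\mu(h_j)=\mu(r)=0$ and $\sum_jh_j^2\le\Gamma$.
Then
\[
\EXP\Big\{\sum_{j=1}^M\Big(\sum_ub(u)h_j(\bX_{u+I})\Big)^2
\Big(\sum_ub'(u)r(\bX_{u+I})\Big)^2\Big\}
\le c\cdot\#b\cdot\#b'\cdot\Gamma\,\|r\|^2 .
\]
\end{lemma}

\Proof
If $|u-v|\ge\kappa$, the patches $u+I$ and $v+I$ have distance $|u-v|-\kappa+1$.
Hence a) follows from (A2) and (\ref{dens}).

For b) put $K(\bz,\bz')=\sum_jh_j(\bz)h_j(\bz')$, so that $|K|\le\Gamma$. The
left-hand side is at most the sum of the terms
\[
\big|\EXP\{K(\bX_{u+I},\bX_{v+I})\,r(\bX_{u'+I})\,r(\bX_{v'+I})\}\big|
\]
over $u,v$ in the support of $b$ and $u',v'$ in the support of $b'$. By
(\ref{dens}), each term is at most $c\,\Gamma\|r\|^2$. Let $t$ be the largest
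distance from one of the four points to the nearest of the other three. If
$t\ge\kappa$, take a point which attains $t$ and condition on the other three
patches. As a function of the remaining patch, the integrand has mean zero under
the unconditional density. So (A2) and (\ref{dens}) bound the term by
$c\,(1+t)^{-5}\,\Gamma\|r\|^2$, and this bound is then valid for all $t$.

Next we count the quadruples with $t\le2^k$. Join two points if their distance is
at most $2^k$. No point is isolated, so the graph is connected or consists of two
pairs. In both cases we can choose one of $u',v'$ such that each of the four
points lies within distance $3\cdot2^k$ of $u$ or of the chosen point. There are
therefore at most $c\cdot\#b\cdot\#b'\cdot2^{4k}$ such quadruples. The assertion
follows from $\sum_{k\ge0}2^{4k}2^{-5k}<\infty$.
\Qed

The next lemma quantifies how much of each part of a function survives pooling.

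\begin{lemma}
\label{le3}
For all $g,h\in H$, all $s$ and all $\ell\in\N^2$,
\begin{equation}
\label{cov}
|\Cov(A_\ell g,A_\ell P_sh)|\le c\,\lambda_s(\ell)\,\|g\|\,\|P_sh\|
\end{equation}
and
\begin{equation}
\label{var}
\frac1c\sum_s\lambda_s(\ell)\|P_sg\|^2\le\Var(A_\ell g)
\le c\sum_s\lambda_s(\ell)\|P_sg\|^2 .
\end{equation}
In particular,
\begin{equation}
\label{crude}
\|g\|^2\le c\,N^2\cdot\EXP(Ag)^2 .
\end{equation}
\end{lemma}

\Proof
By (\ref{tele}) and Lemma \ref{le2} a), the covariance in (\ref{cov}) is at most
$c\,(\ell_1\ell_2)^{-2}\cdot\#b_{s,\ell}\cdot\|g\|\,\|S_sh\|$ in absolute value.
Together with (\ref{count}) this proves (\ref{cov}). Applying (\ref{cov}) to the
variance of each $A_\ell P_sg$ gives the upper bound in (\ref{var}).

For the lower bound we first consider a field $\bW$ of independent, uniformly
distributed pixels. Let $a\le\kappa$, $y\in\R^a$ and $y'=y*b_{0,l}$. The sequence
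$y'$ has at most $al$ nonzero entries, and their sum is $l\sum_iy_i$. Hence
\[
\|y'\|^2\ge\frac la\Big(\sum_iy_i\Big)^2=l\,\|Q_0y\|^2 .
\]
Moreover, $(y'_1,\dots,y'_a)$ is the image of $y$ under a triangular matrix with
unit diagonal and entries in $\{0,1\}$. There are finitely many such matrices, so
$\|y\|\le c\|y'\|$. Thus the quadratic form $y\mapsto\|y*b_{0,l}\|^2$ dominates
$c^{-1}(l\,Q_0+Q_1)$. Tensor products preserve the order of positive semidefinite
forms, and the variables $e_\alpha(\bW)$ are orthonormal. Therefore (\ref{conv})
yields
\begin{equation}
\label{iid}
\Var\big((A_\ell g)(\bW)\big)\ge\frac1{c\,(\ell_1\ell_2)^2}
\sum_s\ell_1^{1-s_1}\ell_2^{1-s_2}\|P_sg\|^2
=\frac1c\sum_s\lambda_s(\ell)\|P_sg\|^2 .
\end{equation}

Now we pass to $\bX$. Write $F=A_\ell g$, let $\bX_{-v}$ denote all pixels except
$X_v$, and put
\[
\Delta_v=F(\bX)-\EXP\{F(\bX)|\bX_{-v}\},\qquad\Sigma=\sum_v\EXP\Delta_v^2 .
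\]
The patches which do not contain $v$ cancel in $\Delta_v$. So by (A1), $\Delta_v$
depends only on the pixels within distance $\kappa+\rho$ of $v$. As
$\EXP\{\Delta_v|\bX_{-v}\}=0$, we get $\EXP\{\Delta_v\Delta_{v'}\}=0$ for
$|v-v'|>\kappa+\rho$, and hence $\EXP(\sum_v\Delta_v)^2\le c\,\Sigma$. Since
$\Sigma=\Cov(F(\bX),\sum_v\Delta_v)$, the Cauchy--Schwarz inequality gives
$\Sigma\le c\,\Var F(\bX)$. On the other hand, (A1) implies
\[
\EXP\Delta_v^2\ge\frac1B\,\EXP\min_{a\in\R}\int_0^1(F(\bX_{-v},x_v)-a)^2\,dx_v
\ge\frac1c\,\EXP\,\Var(F(\bW)|\bW_{-v}),
\]
because the minimum depends only on the pixels within distance $\kappa-1$ of $v$,
whose joint density is bounded from below. The inequality of Efron and Stein
(1981) states that $\Var F(\bW)\le\sum_v\EXP\,\Var(F(\bW)|\bW_{-v})$. Thus
$\Var F(\bW)\le c\,\Var F(\bX)$, and (\ref{iid}) completes the proof of
(\ref{var}). Finally, (\ref{crude}) follows from (\ref{norm}), (\ref{var}) and
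$\lambda_s\ge N^{-2}$.
\Qed

From now on $m$ is a power of two and $M=\dim\V_m=((q+1)m)^d$. For
$j\in\{1,\dots,m\}^I$ and $\gamma\in\{0,\dots,q\}^I$, let $\psi_{j,\gamma}(\bz)$
be equal to $\exp(\langle\gamma,\bz\rangle)$ on the cube
$\prod_v[(j_v-1)/m,j_v/m)$ and zero elsewhere. These $M$ functions form a basis
of $\V_m$.

\begin{lemma}
\label{le4}
\textbf{a)} $\|f-\Pi_mf\|\le c\,m^{-p}$ for all $f\in\F$.\\
\textbf{b)} $\sum_{e_\alpha\in\V_m}e_\alpha^2\le c\,m^d$.\\
\textbf{c)} If $g=\sum_{j,\gamma}a_{j,\gamma}\psi_{j,\gamma}$, then
$\sum_{j,\gamma}a_{j,\gamma}^2\le c\,m^{(2q+1)d}\|g\|^2$.
\end{lemma}

\Proof
As a function of the variables $\exp(z_v)$, $f$ satisfies the smoothness
conditions of Definition \ref{de1} b) with $c$ in place of $C$. Taylor expansion
of order $q$ on each cube gives a). Next let $g(z)=\pi(\exp(z))$ on an interval
$J\subseteq[0,1]$ of length $1/m$, where $\pi$ is a polynomial of degree at most
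$q$. The interval $\exp(J)\subset[1,3]$ has length between $1/m$ and $3/m$.
Rescaling it to unit length and using the equivalence of norms on polynomials, we
obtain
\[
\sup_{\exp(J)}|\pi^{(i)}|^2\le c\,m^{2i+1}\int_Jg^2\qquad(i=0,\dots,q).
\]
In one variable, the case $i=0$ gives b), and Taylor expansion of $\pi$ gives c).
The sum in b) and the smallest eigenvalue of the Gram matrix in c) are both
multiplicative under tensor products.
\Qed

For $f\in\F$ let $f_m$ minimize $\EXP(Af-Ag)^2$ over $g\in\V_m$. It is unique by
(\ref{crude}). As $\V_m$ contains the constants, the normal equations read
\begin{equation}
\label{normal}
\mu(f-f_m)=0,\qquad\Cov(A(f-f_m),Ah)=0\quad(h\in\V_m).
\end{equation}
Although $f_m$ is fitted after pooling, it approximates $f$ without any loss in
$N$.

\begin{lemma}
\label{le5}
For all $f\in\F$ we have $\|f-f_m\|\le c\,m^{-p}$.
\end{lemma}

\Proof
Put $r_0=f-\Pi_mf$ and $g=f_m-\Pi_mf\in\V_m$. Number the four values of $s$ from
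$1$ to $4$ such that $\lambda_1\ge\dots\ge\lambda_4$, and write $g_i=P_ig$. Fix
$k$ and set
\[
h=\sum_{i\ge k}g_i\in\V_m,\qquad
\Theta^2=\sum_{i\ge k}\lambda_i\|g_i\|^2,\qquad
a_k=\|r_0\|+\sum_{i<k}\|g_i\|.
\]
Up to a constant, $h$ is equal to $(f_m-f)+r_0-\sum_{i<k}g_i$. Hence
(\ref{var}), (\ref{normal}) and (\ref{cov}) imply
\[
\frac{\Theta^2}c\le\Var(Ah)=\Cov\Big(A\Big(r_0-\sum_{i<k}g_i\Big),Ah\Big)
\le c\,a_k\sum_{i\ge k}\lambda_i\|g_i\|\le c\,a_k\sqrt{\lambda_k}\,\Theta .
\]
Since $\sqrt{\lambda_k}\|g_k\|\le\Theta$, we get $\|g_k\|\le c\,a_k$. Induction
shows $\|g_k\|\le c\|r_0\|$ for $k=1,\dots,4$. Also $\mu(g)=\mu(r_0)$, so
(\ref{dens}) and (\ref{norm}) give $\|g\|\le c\|r_0\|$. Now apply Lemma
\ref{le4} a) to $f-f_m=r_0-g$.
\Qed

Let $\Omega_1$ be the event that
\[
\frac1n\sum_{i=1}^n(Ag)(\bX_i)^2\ge\frac12\,\EXP(Ag)^2
\qquad\mbox{for all }g\in\V_m .
\]
On $\Omega_1$ there is a unique $\check f\in\V_m$ which minimizes
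$\sum_{i=1}^n|Y_i-(A\check f)(\bX_i)|^2$.

\begin{lemma}
\label{le6}
Let $f\in\F$ and $Nm^{2p+d}\le n$. Then
\begin{equation}
\label{prob}
\PROB(\Omega_1^c)\le c\,m^d\exp(-m^{2p}/c)\le c\,m^{-2p},
\end{equation}
\begin{equation}
\label{pred}
\EXP\Big\{1_{\Omega_1}\int|A\check f-Af|^2d\PROB_{\bX}\Big\}
\le c\Big(\frac{m^{-2p}}N+\frac{m^d}n\Big),
\end{equation}
and for all $s$ and all powers of two $k\le m$
\begin{equation}
\label{parts}
\EXP\big\{1_{\Omega_1}\|\Pi_kP_s\check f-P_sf\|^2\big\}
\le c\Big(k^{-2p}+\frac{k^{\kappa_s}}{n\lambda_s}\Big).
\end{equation}
\end{lemma}

\Proof
Choose a basis $\phi_1,\dots,\phi_M$ of $\V_m$ such that the $A\phi_j$ are
orthonormal in $L_2(\PROB_{\bX})$. Put $r=f-f_m$ and
\[
\Phi=(A\phi_1,\dots,A\phi_M)^T,\qquad
G=\frac1n\sum_{i=1}^n\Phi(\bX_i)\Phi(\bX_i)^T .
\]
Then $\EXP G=\Id$ and $\Omega_1=\{\Id\preceq2G\}$.

In the \textit{first step of the proof} we show
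\begin{equation}
\label{lev}
\|\Phi(\bX)\|^2\le c\,Nm^d\quad\mbox{a.s.},\qquad
\EXP\{\|\Phi\|^2(Ar)^2\}\le c\,\frac{m^{d-2p}}N .
\end{equation}
The number $\|\Phi(\bx)\|^2$ is the supremum of $(Ag)(\bx)^2$ over all $g\in\V_m$
with $\EXP(Ag)^2\le1$. Such a $g$ satisfies $|\mu(g)|\le1$ and, by (\ref{var}),
$\|S_sg\|^2\le c/\lambda_s$. Subtracting expectations in (\ref{tele}) gives
\[
(Ag)(\bx)=\mu(g)+\frac1N\sum_s\sum_ub_{s,\bN}(u)
\big((S_sg)(\bx_{u+I})-\mu(S_sg)\big).
\]
Expand $S_sg$ in the $e_\alpha\in\V_m$ and put $h_\alpha=e_\alpha-\mu(e_\alpha)$.
The Cauchy--Schwarz inequality yields
\[
\|\Phi(\bx)\|^2\le c+c\sum_s\frac1{N^2\lambda_s}\sum_\alpha
\Big(\sum_ub_{s,\bN}(u)\,h_\alpha(\bx_{u+I})\Big)^2 .
\]
By Lemma \ref{le4} b) we have $\sum_\alpha h_\alpha^2\le c\,m^d$. By
(\ref{count}), the term with index $s$ is therefore at most
$c\,N^2\lambda_sm^d\le c\,Nm^d$. This is the first bound in (\ref{lev}). Since
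$\mu(r)=0$, (\ref{var}) and Lemma \ref{le2} b) with $b'=b_{00,\bN}$ give
\[
\EXP\{\|\Phi\|^2(Ar)^2\}\le c\,\frac{\|r\|^2}N
+c\sum_s\frac{\#b_{s,\bN}}{N^2\lambda_s}\cdot\frac{Nm^d\|r\|^2}{N^2}
\le c\,\frac{m^d\|r\|^2}N ,
\]
and Lemma \ref{le5} gives the second bound.

For independent copies of a random vector $\Phi\in\R^M$ with
$\EXP\Phi\Phi^T=\Id$ and $\|\Phi\|^2\le L$, the matrix Chernoff inequality
(Theorem 1.1 in Tropp (2012)) states that the smallest eigenvalue of $G$ is at
most $1/2$ with probability at most $M\exp(-n/(8L))$. So (\ref{lev}) implies
(\ref{prob}).

In the \textit{second step of the proof} we bound the stochastic error. On
$\Omega_1$ we have $\check f=f_m+\xi+\zeta$, where $\xi$ and $\zeta$ have the
coefficient vectors
\[
G^{-1}\frac1n\sum_{i=1}^n\Phi(\bX_i)(Ar)(\bX_i)\qquad\mbox{and}\qquad
G^{-1}\frac1n\sum_{i=1}^n\Phi(\bX_i)(Y_i-\eta(\bX_i))
\]
with respect to $\phi_1,\dots,\phi_M$. By (\ref{normal}), the summands in the
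first vector are centered. Hence (\ref{lev}) and (\ref{crude}) imply
\begin{equation}
\label{xi}
\EXP\Big\{1_{\Omega_1}\int(A\xi)^2d\PROB_{\bX}\Big\}\le c\,\frac{m^{d-2p}}{nN},
\qquad
\EXP\{1_{\Omega_1}\|\xi\|^2\}\le c\,\frac{Nm^{d-2p}}n\le c\,m^{-2p}.
\end{equation}
Given the images, the second vector is centered, and on $\Omega_1$ its covariance
matrix is
\begin{equation}
\label{zeta}
\frac1{n^2}\,G^{-1}\Big(\sum_{i=1}^n\eta(\bX_i)(1-\eta(\bX_i))
\Phi(\bX_i)\Phi(\bX_i)^T\Big)G^{-1}\preceq\frac{G^{-1}}{4n}\preceq\frac{\Id}{2n}.
\end{equation}
Its trace is at most $M/(2n)$. Together with (\ref{xi}) and
$\EXP(Ar)^2\le c\,m^{-2p}/N$ this proves (\ref{pred}).

For $h\in P_s\V_m$ with $\|h\|=1$ put $a_h=(\langle\phi_j,h\rangle)_{j\le M}$. By
(\ref{var}),
\begin{equation}
\label{ah}
\|a_h\|^2=\sup_{g\in\V_m\setminus\{0\}}\frac{\langle g,h\rangle^2}{\EXP(Ag)^2}
\le\frac c{\lambda_s}.
\end{equation}
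So (\ref{zeta}) gives
$\EXP\{1_{\Omega_1}\langle\zeta,h\rangle^2\}\le c/(n\lambda_s)$. Summing over an
orthonormal basis of $P_s\V_k$ and using (\ref{dim}), we obtain
$\EXP\{1_{\Omega_1}\|\Pi_kP_s\zeta\|^2\}\le c\,k^{\kappa_s}/(n\lambda_s)$. Now
(\ref{parts}) follows from
\[
\Pi_kP_s\check f-P_sf=\Pi_kP_s\zeta+\Pi_kP_s(\xi-r)+P_s(\Pi_kf-f),
\]
(\ref{xi}), Lemma \ref{le5} and Lemma \ref{le4} a).
\Qed

It remains to compare gradient descent with least squares.

\begin{lemma}
\label{le7}
Let $Nm^{2p+d}\le n$. There is an event $\Omega\subseteq\Omega_1$, determined by
the images and the initial weights, such that
$\PROB(\Omega^c)\le\PROB(\Omega_1^c)+c/n$ and
\[
\|\hat f_{n,m}-\check f\|^2\le\frac cn\qquad\mbox{on }\Omega .
\]
\end{lemma}

\Proof
We may assume that $n$ exceeds a constant, since otherwise $\Omega=\emptyset$ will
do. Write $K=K_n$, and let $\psi_k$ be the function $\psi_{j,\gamma}$ for the pair
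$(j,\gamma)$ drawn for the $k$-th network. Call a grey value \emph{good} if its
distance from every multiple of $1/m$ is at least $\delta$. Let $\Omega$ be the
event that $\Omega_1$ occurs, that all pixels of the $n$ images are good, and that
each of the $M$ pairs $(j,\gamma)$ is drawn at least $K/(2M)$ times. By the union
bound and Chebyshev's inequality, the last two conditions fail with probability
at most $2Bm\delta\cdot nd_1d_2+4M^2/K\le c/n$. We work on $\Omega$ and put
\[
\Psi=\frac1{\sqrt K}(\psi_k)_{k\le K},\qquad
\Psi_t=\frac1{\delta\sqrt K}\big(g_{\theta_k^{(t)}}\big)_{k\le K},\qquad
\beta_t=\delta\sqrt K\,\big(w_k^{(t)}\big)_{k\le K}.
\]
Then $g_{\bw^{(t)}}=\langle\beta_t,\Psi_t\rangle$. Let
\[
H_t=\frac1n\sum_{i=1}^n(A\Psi_t)(\bX_i)(A\Psi_t)(\bX_i)^T,\qquad
y_t=\frac1n\sum_{i=1}^nY_i\,(A\Psi_t)(\bX_i),
\]
and define $H_*$ and $y_*$ in the same way from $\Psi$. The update of the outer
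weights is
\begin{equation}
\label{gd}
\beta_{t+1}=\beta_t-\frac{\delta^2}2\big((H_t+\nu\,\Id)\beta_t-y_t\big),
\qquad\beta_0=0 .
\end{equation}

In the \textit{first step of the proof} we show for $t\le t_n$ that
\begin{equation}
\label{feat}
\|\Psi_t(\bz)\|\le c\ \mbox{ for all }\bz,\qquad
\|\Psi_t(\bz)-\Psi(\bz)\|\le c\,\delta\ \mbox{ if all }z_v\mbox{ are good}.
\end{equation}
For $y=\langle\gamma,\bz\rangle\in[0,qd]$ we have
$\frac4\delta\sigma(\delta y)-\frac2\delta=\frac2\delta\tanh(\delta y/2)
\in[y-c\,\delta^2,y]$. Also $\exp(x)-\exp(2x)\le\sigma(x)\le\exp(x)$ for all $x$.
Hence the function (\ref{init}) lies between $0$ and $c\,\delta$. Suppose that all
$z_v$ are good. If $\bz$ belongs to the cube with index $j$, the sum over $v$ in
(\ref{init}) is at most $2d\exp(-1/\delta)$, and otherwise it is at least $1/2$.
In both cases $|g_{\theta_k^{(0)}}(\bz)-\delta\psi_k(\bz)|\le c\,\delta^2$. This
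proves (\ref{feat}) for $t=0$.

For every $t$ we have $\|\Psi_t(\bz)\|\le1/\delta$, and therefore
\begin{equation}
\label{contr}
\Big\|\Id-\frac{\delta^2}2(H_t+\nu\,\Id)\Big\|\le1-\frac{\delta^2\nu}2 .
\end{equation}
By (\ref{gd}) this gives $\|\beta_t\|\le1/(\delta\nu)$. So the output of the CNN
is bounded by $1/(\delta^2\nu)$, and the vector of outer weights has norm at most
$1/(\delta^2\nu\sqrt K)$. As long as the vector of all inner weights is within
distance one of its initial value, the weights $w_i^{(2)}$, $i\ge1$, are bounded
by $5/\delta$, and thus $\|\nabla_\theta g_\theta(\bz)\|\le c/\delta$ for each of
the $K$ networks. One step then moves the vector of all inner weights by at most
\[
\frac cK\cdot\frac1{\delta^2\nu}\cdot\frac1{\delta^2\nu\sqrt K}\cdot\frac1\delta
=c\,K^{-3/2}\nu^{-17}\le c\,\nu^{10}.
\]
By induction, the total movement up to time $t_n=\nu^{-8}$ is at most
$c\,\nu^2\le1$. It follows that
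$\|\Psi_t(\bz)-\Psi_0(\bz)\|\le c\,\delta^{-2}K^{-1/2}\le c\,\delta$, which proves
(\ref{feat}).

In the \textit{second step of the proof} we compare $\hat f_{n,m}$ with
$g_*=\langle\beta_*,\Psi\rangle\in\V_m$, where $\beta_*=(H_*+\nu\,\Id)^{-1}y_*$ is
the minimizer of
\begin{equation}
\label{ridge}
\frac1n\sum_{i=1}^n|Y_i-\langle\beta,(A\Psi)(\bX_i)\rangle|^2+\nu\|\beta\|^2 .
\end{equation}
Comparison with $\beta=0$ shows $\|\beta_*\|\le\nu^{-1/2}$. By (\ref{feat}) we
have $\|H_t-H_*\|+\|y_t-y_*\|\le c\,\delta$. Hence (\ref{gd}) and (\ref{contr})
give
\[
\|\beta_{t+1}-\beta_*\|\le\Big(1-\frac{\delta^2\nu}2\Big)\|\beta_t-\beta_*\|
+c\,\delta^3\nu^{-1/2},
\]
and so
\[
\|\beta_{t_n}-\beta_*\|\le\nu^{-1/2}\exp\Big(-\frac1{2\nu}\Big)
+c\,\delta\nu^{-3/2}\le c\,\nu .
\]
The patches which contain a value that is not good have Lebesgue measure at most
$2dm\delta$. Using (\ref{feat}) once more, we conclude
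\[
\|\hat f_{n,m}-g_*\|^2\le c\,\nu^2+c\,\|\beta_*\|^2\,m\delta\le c\,m\nu^2
\le\frac cn .
\]

In the \textit{third step of the proof} we compare $g_*$ with $\check f$. The
fitted values of least squares satisfy $\frac1n\sum_i(A\check f)(\bX_i)^2\le1$. So
the definition of $\Omega_1$ and (\ref{crude}) give $\|\check f\|^2\le c\,N^2$.
Split the coefficient of $\psi_{j,\gamma}$ in $\check f$ equally among the
networks which have drawn $(j,\gamma)$. By Lemma \ref{le4} c), this yields
$\check f=\langle\check\beta,\Psi\rangle$ with
$\|\check\beta\|^2\le c\,M\,m^{(2q+1)d}N^2$. Since $\beta_*$ minimizes
(\ref{ridge}), Pythagoras' theorem implies
\[
\frac1n\sum_{i=1}^n\big(A(g_*-\check f)\big)(\bX_i)^2\le\nu\|\check\beta\|^2 .
\]
Applying the definition of $\Omega_1$ and (\ref{crude}) again, and using
$Nm^d\le n$, we obtain
\[
\|g_*-\check f\|^2\le c\,\nu\,N^4m^{(2q+2)d}\le c\,\nu\,n^{2q+4}=\frac cn .
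\]
Together with the second step this proves the lemma.
\Qed

\subsection{Proof of Theorem \ref{th1}}
The integral is always at most $4C^2$. If some $m_s$ is zero, then
$\varepsilon_s=1$ and there is nothing to prove. Otherwise $m\le m_{00}$, so
$Nm^{2p+d}\le n$ and Lemmas \ref{le6} and \ref{le7} apply. In particular
$\PROB(\Omega^c)\le c\,m^{-2p}$. By (\ref{dens}) and Lemma \ref{le7}, the expected
error is at most
\[
c\,m^{-2p}+c\,\EXP\{1_{\Omega_1}\|\check f-f\|^2\}.
\]
We apply (\ref{norm}) to $\check f-f$. The term $\mu(\check f-f)^2$ is at most
$\int|A\check f-Af|^2d\PROB_{\bX}$ and is covered by (\ref{pred}). The other terms
are covered by (\ref{parts}) with $k=m$. Hence the expected error is at most
\[
c\,m^{-2p}+c\sum_s\frac{m^{\kappa_s}}{n\lambda_s}
\le c\sum_s\Big(m_s^{-2p}+\frac{m_s^{\kappa_s}}{n\lambda_s}\Big),
\]
and (\ref{ms}) gives the assertion.
\Qed

\subsection{Proof of Theorem \ref{th2}}
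The rescaling in the definition of $h_s$ is the metric projection onto the ball of
radius $C$ in $P_sH$, and this ball contains $P_sf$. Therefore
\[
\|h_s-P_sf\|\le\min\big\{2C,\ \|\Pi_{k_s}P_s\hat f_{n,m}-P_sf\|\big\}.
\]
We claim that
\begin{equation}
\label{hs}
\EXP\|h_s-P_sf\|^2\le c\,(\varepsilon_s+\varepsilon_{00}).
\end{equation}
If $k_s=0$, then $\varepsilon_s=1$ or $\varepsilon_{00}=1$, and the claim is
trivial. If $k_s\ge1$, then $m=m_{00}$, and Lemmas \ref{le6} and \ref{le7} bound
the left-hand side by $c\,(k_s^{-2p}+k_s^{\kappa_s}/(n\lambda_s))$. So (\ref{hs})
follows from (\ref{ms}).

Given $h$, the number $\mu(\tilde f_n-f)$ is the mean of the $n$ independent
centered variables $Y_i-(Ah)(\bX_i)-\mu(f-h)$, $n<i\le2n$. Their variance is at
most $c$, because $\|h\|\le2C$. Furthermore $P_s\tilde f_n=h_s$. By (\ref{var})
and (\ref{hs}),
\begin{align*}
\EXP\int|A_\ell(\tilde f_n-f)|^2d\PROB_{\bX}
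&\le\EXP\{\mu(\tilde f_n-f)^2\}+c\sum_s\lambda_s(\ell)\,\EXP\|h_s-P_sf\|^2\\
&\le\frac cn+c\sum_s\lambda_s(\ell)(\varepsilon_s+\varepsilon_{00}).
\end{align*}
Since $\lambda_s(\ell)\le\lambda_{00}(\ell)$, this is at most $c\,R_n(\ell)$.
\Qed

\subsection{Proof of Theorem \ref{th3}}
By (\ref{plug}) and Jensen's inequality, the second assertion follows from the
first. It suffices to prove the first one separately for each of the five terms of
$R_n(\ell)$.

In the \textit{first step of the proof} we fix $s$ and construct a family of
functions. Here we let $m=\lceil(n\lambda_s)^{1/(2p+\kappa_s)}\rceil$, so that
\begin{equation}
\label{mlow}
m^{-2p}\ge4^{-p}\varepsilon_s\qquad\mbox{and}\qquad
n\lambda_s\,m^{-2p-\kappa_s}\le1 .
\end{equation}
Fix an infinitely differentiable $\varphi:\R\to\R$ with support in $(0,1)$,
$\int\varphi=0$ and $\int\varphi^2=1$. For a real vector $\omega$ indexed by
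$j\in\{0,\dots,m-1\}^{I_s}$ put
\[
h_\omega(\bz_{I_s})=\sum_j\omega_j\prod_{v\in I_s}\varphi(mz_v-j_v),\qquad
g_\omega(\bz)=\sum_{u_1=0}^{s_1}\sum_{u_2=0}^{s_2}(-1)^{u_1+u_2}
h_\omega(\bz_{u+I_s}).
\]
Since $\int\varphi=0$, the expansion of $h_\omega$ contains only functions
$e_\alpha$ whose index has support exactly $I_s$. Their classes have $a_i=1+s_i$.
We have $Q_0=\Id$ on $\R^1$, and $(1,-1)$ spans the range of $Q_1$ on $\R^2$.
Hence
\begin{equation}
\label{gom}
P_sg_\omega=g_\omega\qquad\mbox{and}\qquad
\|g_\omega\|^2=2^{s_1+s_2}\,m^{-\kappa_s}\|\omega\|^2 .
\end{equation}
For a small $\epsilon>0$, on which the constants $c$ below do not depend, let
\[
f_\omega=\frac12+\epsilon\,m^{-p}\big(g_\omega-\mu(g_\omega)\big),\qquad
F_\omega=A_\ell f_\omega-\frac12,\qquad
\tau=\epsilon\,m^{-p}\sqrt{\lambda_s(\ell)} .
\]
Suppose that $\omega$ is a vector of signs. The summands of $h_\omega$ have
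disjoint supports, so the derivatives of $g_\omega$ of order $i\le q+1$ are
bounded by $c\,m^i$. In particular, the derivatives of $m^{-p}g_\omega$ of order
$q$ have increments at most
$c\,m^{q-p}\min\{1,m\|\bz-\bz'\|\}\le c\,\|\bz-\bz'\|^{p-q}$. For small $\epsilon$
it follows that $f_\omega\in\F$ and $1/4\le f_\omega\le3/4$.

In the \textit{second step of the proof} we estimate $F_\omega$, which is centered
and linear in $\omega$. By (\ref{var}) and (\ref{gom}), every real $\omega$
satisfies
\begin{equation}
\label{Fom}
\frac{\tau^2}c\cdot\frac{\|\omega\|^2}{m^{\kappa_s}}\le\int F_\omega^2\,d\PROB_{\bX}
\le c\,\tau^2\cdot\frac{\|\omega\|^2}{m^{\kappa_s}} .
\end{equation}
The sum which defines $A_\ell g_\omega$ telescopes, so that
\[
F_\omega(\bx)=\frac{\epsilon\,m^{-p}}{\ell_1\ell_2}\sum_ub_{s,\ell}(u)
\big(h_\omega(\bx_{u+I_s})-\EXP h_\omega(\bX_{I_s})\big).
\]
For a vector of signs we have $|h_\omega|\le c$. Then Lemma \ref{le2} b) with
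$M=1$ and (\ref{count}) give $\int F_\omega^4\,d\PROB_{\bX}\le c\,\tau^4$, and
H\"older's inequality yields
\begin{equation}
\label{L1}
\int|F_\omega|\,d\PROB_{\bX}\ge
\frac{(\int F_\omega^2\,d\PROB_{\bX})^{3/2}}{(\int F_\omega^4\,d\PROB_{\bX})^{1/2}}
\ge\frac\tau c .
\end{equation}

In the \textit{third step of the proof} we draw $\omega$ uniformly from the sign
vectors, generate the data from $f_\omega$, and put
$\bar\omega=\EXP\{\omega|\D_n\}$. The Kullback--Leibler divergence between
Bernoulli distributions with parameters $a,a'\in[1/4,3/4]$ is at most
$\frac{16}3(a-a')^2$. If two sign vectors $\omega,\omega'$ differ in one entry,
the divergence between the two distributions of $\D_n$ is therefore at most
\[
\frac{16}3\,n\,\Var(Af_\omega-Af_{\omega'})
\le c\,\epsilon^2\,n\lambda_s\,m^{-2p-\kappa_s}\le c\,\epsilon^2,
\]
by (\ref{var}), (\ref{gom}) and (\ref{mlow}). By Pinsker's inequality, their total
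variation distance is at most $c\,\epsilon$. By convexity the same holds for the
distributions of $\D_n$ given $\omega_j=1$ and given $\omega_j=-1$. The total
variation distance between these two is $\EXP|\bar\omega_j|$. Hence
$\EXP\bar\omega_j^2\le c\,\epsilon$ for all $j$.

Every classifier $\chi_n$ satisfies
$\Exc_\ell(\chi_n)=\int(|F_\omega|-(2\chi_n-1)F_\omega)\,d\PROB_{\bX}$.
Conditioning on $\D_n$ replaces $\omega$ by $\bar\omega$ in the second term. So
(\ref{L1}) and (\ref{Fom}) give
\[
\EXP\,\Exc_\ell(\chi_n)\ge\frac\tau c
-\Big(\EXP\int F_{\bar\omega}^2\,d\PROB_{\bX}\Big)^{1/2}
\ge\tau\Big(\frac1c-c\sqrt\epsilon\Big).
\]
We fix $\epsilon$ sufficiently small. By (\ref{mlow}), the right-hand side is then
at least a constant multiple of $\sqrt{\lambda_s(\ell)\,\varepsilon_s}$.

For the remaining term we use the constant functions
$f_\omega=1/2+\omega\epsilon/\sqrt n$ with a single sign $\omega$. As above,
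$\EXP|\bar\omega|\le c\,\epsilon$, and hence
$\EXP\,\Exc_\ell(\chi_n)\ge(1-c\,\epsilon)\,\epsilon/\sqrt n$.
\Qed

\subsection{Proof of Theorem \ref{th4}}
Since $\vartheta<1/2$, we have $n/N^2\to\infty$ and thus $R_n(1,1)\to0$. The
number $m=m_{00}$ is of order $n^{(1-\vartheta)/(2p+d)}$. So (\ref{prob}) and
Lemma \ref{le7} give $\PROB(\Omega^c)\le c/n$ for large $n$. By (\ref{pred}),
Lemma \ref{le7}, (\ref{dens}) and (\ref{ms}),
\[
\EXP\int|T_1(A\hat f_{n,m})-\eta|^2\,d\PROB_{\bX}
\le c\Big(\frac1n+\frac{m^{-2p}}N+\frac{m^d}n\Big)
\le c\Big(\frac1n+\lambda_{00}\varepsilon_{00}\Big)\le c\,R_n(\bN).
\]

Now let $1/4\le f\le3/4$. We use the notation of the proof of Lemma \ref{le6}. Let
$h\in P_{11}\V_m$ have norm one. Then $\mu(h)=0$ by Lemma \ref{le1}, so
$\EXP(Ah)^2\le c/N^2$ by (\ref{var}). Taking $g=h$ in the supremum in (\ref{ah})
shows $\|a_h\|^2\ge N^2/c$. The covariance matrix in (\ref{zeta}) is at least
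$3G^{-1}/(16n)$. Conditioning on the images and the initial weights, we obtain
\[
\EXP\{1_\Omega\langle\check f-f,h\rangle^2\}
\ge\frac3{16n}\,\EXP\{1_\Omega\,a_h^TG^{-1}a_h\}
\ge\frac3{16n}\,\PROB(\Omega)^2\,\|a_h\|^2 .
\]
The last step follows from $\|a_h\|^4\le(a_h^TG^{-1}a_h)(a_h^TGa_h)$, the
Cauchy--Schwarz inequality and $\EXP G=\Id$. Summing over an orthonormal basis of
$P_{11}\V_m$ and using (\ref{dim}), we get for large $n$
\[
\EXP\{1_\Omega\|\check f-f\|^2\}\ge\frac{N^2(m-1)^{(\kappa-1)^2}}{c\,n}.
\]
The right-hand side is of order $n$ to the power
$2\vartheta-1+(1-\vartheta)(\kappa-1)^2/(2p+\kappa^2)$, and this exponent is
positive by the lower bound on $\vartheta$. Lemma \ref{le7} and (\ref{dens})
transfer the divergence to $\hat f_{n,m}$.
\Qed

\end{document}
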